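# On the hardness of interchanging well-separated square robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider identical unit-square robots translating in a simple polygon whose free space is connected. If the start and target positions are at $L_\infty$-distance at least $2$ from one another, the *unlabeled* motion-planning problem always has a solution. We ask whether some amount of separation keeps the problem easy when just one robot is labeled, and show that none does. For every fixed $\rho$ and every fixed $\lambda<2$, it is PSPACE-hard to decide whether a given robot can reach a given position, even if the start positions and the target are pairwise $\rho$ apart and each is centered in an obstacle-free $\lambda\times\lambda$ square. The same holds for the fully labeled problem. The bound on $\lambda$ is sharp, since for $\rho,\lambda\ge2$ a solution always exists. The proof rests on a second result: it is PSPACE-hard to determine how many unit squares can be driven into an empty simple polygon through a door, even when the number that fit inside is known.

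## I. Introduction

Robots of the same make are commonly called interchangeable, because it does not matter which of them serves which target. Whether they can physically be interchanged is another matter. It becomes relevant as soon as one member of the fleet is singled out, say because it carries a particular load or is due for repair. The planner must then bring *that* robot to a target, while the others only have to make way.

Solovey and Halperin [13] distinguished between these two tasks. In their *multi-to-single* problem any robot may reach the target, and in their *multi-to-single-restricted* problem a specified robot must. They proved both PSPACE-hard for unit squares by a single reduction, in which every robot is trapped near its start position, so that labels play no role. We study whether the two problems come apart when the robots start far from each other.

### A. Related work

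Hopcroft et al. [9] proved that labeled planning is PSPACE-hard for rectangles of varying sizes. Hearn and Demaine [8] introduced *nondeterministic constraint logic* (NCL) and used it to reduce the number of shapes to two. Solovey and Halperin [13] obtained hardness for unit squares amid polygonal obstacles, with or without labels. Abrahamsen et al. [1] extended this to unit squares in a simple polygon and to unit discs in a polygon with holes. Their result for squares builds on the proof of Abrahamsen and Stade [2] that packing unit squares in a simple polygon is NP-hard. In all these motion-planning reductions the robots are tightly packed from the outset, and their start positions encode the initial state of a computation.

The picture changes when the positions are separated. Adler et al. [3] showed that unlabeled discs in a simple polygon can be moved to their targets if all positions are two diameters apart and each component of the free space has as many targets as robots. Banyassady et al. [5] determined the tight separation bounds. Solovey and Halperin asked whether the efficiency of [3] is owed to the separation or to the absence of labels. Their theorem shows, for squares, that the absence of labels does not suffice.

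Positive results for labeled robots also assume free room near the start and target positions. Solomon and Halperin [12] solve the problem for discs when each position has a *revolving area* of twice the robot's diameter. Agarwal et al. [4] study path lengths in this model, and prove that optimizing them is hard. Farhana et al. [6] relax the separation between the discs. They also observe that with slightly less room two labeled discs may be unable to pass each other, however far apart they start.

### B. Contribution

We show that separation does not suffice either. For every fixed $\rho$ and every fixed $\lambda<2$, the multi-to-single-restricted problem and the labeled problem are PSPACE-hard for unit squares under all of the following conditions (Theorem 13):

- The workspace is a simple rectilinear polygon with connected free space.
- The start and target positions are pairwise at distance at least $\rho$.
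- Each of them is centered in an obstacle-free square of side $\lambda$.

For $\rho\ge2$, such instances are always solvable if the labels are dropped, or if $\lambda$ is raised to $2$. These two facts (Proposition 14) are adaptations to squares of the arguments in [3] and [12]. One label thus turns a problem whose answer is always positive into a PSPACE-hard one, and it does so exactly when $\lambda<2$. We know of no earlier proof that the existence of a motion is hard to decide for well-separated identical robots. Table I compares the results.

| Contributor | Problem | Workspace | Start positions |
|---|---|---|---|
| Solovey, Halperin [13] | unlabeled, labeled | polygonal obstacles | tightly packed |
| Abrahamsen et al. [1] | unlabeled, labeled | simple polygon | tightly packed |
| **this paper** | one label, labeled | simple polygon | any separation, any $\lambda<2$ |
| **this paper** | capacity | simple polygon with a door | all outside |

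*Table I. PSPACE-hardness results for unit-square robots.*

In our instances the robots wait in a long line, and their positions encode nothing. The last robot can be overtaken only if all robots but one are first parked in a garage. We prove that the *capacity* of a garage, the number of robots that can be driven into it, is PSPACE-hard to compute. This holds even if its packing number $C$ is given and an additive error of $C^{1-\gamma}/2$ is allowed, for any fixed $\gamma>0$ (Theorem 12).

An empty garage poses two difficulties for a reduction. The robots must be able to assemble the gadgets themselves, and nothing stops them from assembling the gadgets in whichever state they like. We deal with the first by making the gadgets monotone, so that every packing can be built. We deal with the second by slightly raising the entrance. The robot that completes the packing forces the initial state as it crosses the sill, and it must force the final state to leave room for one more robot.

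From [1], [2] we borrow the use of reference points to confine the squares of a maximum packing, and the use of widening stacks of squares to carry a signal across sliding rows. The exchange at a junction is familiar from pebble motion on graphs [10].

Section II defines the problems. Section III recalls NCL and converts it to a form that suits our gadgets. Section IV contains the geometric construction and the main theorems.

## II. Preliminaries

A robot is an axis-parallel unit square that translates in a closed polygon $\mathcal W$. Its *position* is its lower-left corner $(X,Y)$, and distances are measured in the $L_\infty$ norm. The *free space* $\mathcal F$ consists of the positions at which the robot lies in $\mathcal W$. Two robots *collide* if their distance is less than $1$, so touching is allowed. A *motion* is a continuous, collision-free movement of the robots in $\mathcal F$, in which any number of them may move at once. A robot is *inside* a region if it is wholly contained in it.

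An axis-parallel segment of length at most $1$ whose endpoints are free is itself free, since the robots at the endpoints cover the swept area.

Given a set $S$ of $m$ start positions, we consider four problems. The first three are named as in [13].

1. *Multi-to-multi:* is there a motion from $S$ to a given set $T$?
2. *Multi-to-single:* is there a motion that brings some robot to a given position $t$?
3. *Multi-to-single-restricted:* is there a motion that brings the robot at a given $s\in S$ to $t$?
4. *Labeled:* is there a motion that realizes a given bijection $S\to T$?

**Definition 1.** An instance is *$(\rho,\lambda)$-sparse* if any two of its start and target positions are at distance at least $\rho$, and, for a robot at any of them, the concentric axis-parallel square of side $\lambda$ lies in $\mathcal W$.

**Definition 2.** A *garage* is a simple polygon in the half-plane $X\ge0$ that meets the line $X=0$ in a unit segment, its *door*. Its *packing number* is the largest number of non-colliding robots that fit inside it. Its *capacity* is the largest number of robots that can be brought inside it when all robots start in the half-plane $X\le 0$.

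We say that a polygon with a door *admits $n$ robots in turn* if there is a motion in which $n$ robots slide in through the door and none of them leaves. Each robot waits outside until its predecessor is inside.

## III. Nondeterministic constraint logic

A constraint graph is a cubic graph whose vertices are of two types. We describe the types by *clauses*, which are sets of incident edges. An OR vertex with edges $e_1,e_2,e_3$ has the single clause $\{e_1,e_2,e_3\}$. An AND vertex, where $e_1$ is the edge of weight two, has the clauses $\{e_1,e_2\}$ and $\{e_1,e_3\}$.

An orientation is *valid* if every clause of every vertex contains an edge directed into that vertex. The *full-to-full* problem asks whether a valid orientation $o_S$ can be turned into a valid orientation $o_T$ by reversing one edge at a time, through valid orientations only.

**Theorem 3** (van der Zanden [14, Theorem 9]). *There is a constant $\beta$ such that full-to-full is PSPACE-complete for AND/OR constraint graphs of bandwidth at most $\beta$.*

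A vertex order of bandwidth at most $\beta$ can be found in polynomial time [11]. In such an order, at most $3\beta$ edges join a prefix to the remaining vertices.

### A. Wire networks

Our gadgets implement the following model.

**Definition 4.** A *network* is built from a list of three wires $(\theta,\sigma,\omega)$ by applying a sequence of gates. Every wire is a Boolean variable, and every gate alters the list and imposes constraints.

- A *relay* replaces one or two consecutive wires by zero, one or two new wires. It imposes $u\Rightarrow v$ for each replaced wire $u$ and each new wire $v$. Relays thus discard, split and merge wires.
- A *choice* replaces a wire $u$ by new wires $v_0,v_1,v_2$. It imposes $u\Rightarrow v_0$ and $u\Rightarrow v_1\vee v_2$.
- A *conflict* on consecutive wires $u,u'$ removes $u'$ from the list. It imposes $\neg(u\wedge u')$.

The list must always have at least three wires, and its maximum length is the *width*. A *state* is a set of wires, called *active*, that contains $\omega$ and satisfies all constraints. Two states are *adjacent* if one contains the other. The network is *solvable* if a sequence of adjacent states leads from some state containing $\sigma$ to some state containing $\theta$.

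As in the single-to-single problem of [13], neither end of the sequence is fully specified. The output $v_0$ is a by-product of the geometry. Below we always discard it at once, and give it the value of $u$.

If $A\subseteq B$ are states, then adding the wires of $B\setminus A$ from newest to oldest passes through states only, because implications point to newer wires. We may therefore assume that consecutive states differ in a single wire.

**Lemma 5.** *There is a constant $H$ such that solvability is PSPACE-hard for networks of width at most $H$. This holds even for networks that have a state containing $\sigma$ and a state containing $\theta$.*

*Proof.* For the moment we also allow a *crossing* gate. It replaces consecutive wires $(a,b)$ by copies $(b',a')$ and imposes $a\Rightarrow a'$ and $b\Rightarrow b'$. This lets us reorder the list freely. We always keep one copy of each of $\theta,\sigma,\omega$, and split off further copies as needed.

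Take an instance from Theorem 3 and process its vertices $v$ in order.

1. For each clause of $v$, apply one or two choices to a copy of $\omega$, so as to obtain one wire, a *token*, for each edge of the clause.
2. For each edge $e$ at $v$, merge the following into one wire $c(v,e)$: the tokens just made for $e$, a copy of $\sigma$ if $o_S$ directs $e$ into $v$, and a copy of $\theta$ if $o_T$ does.
3. If the other endpoint $u$ of $e$ has been processed, apply a conflict to $c(u,e)$ and $c(v,e)$, and discard the survivor.

The width is $3\beta+O(1)$. (Two variables per edge are used similarly in [1].)

Given a state $A$, let $O(A)$ be the set of orientations that direct $e$ into $v$ whenever $c(v,e)\in A$. This set is nonempty by Step 3, and its members are valid by Steps 1 and 2. Any two members are joined by reversals within $O(A)$. If $A\subseteq B$ then $O(B)\subseteq O(A)$. Finally, $\sigma\in A$ implies $O(A)=\{o_S\}$, and $\theta\in A$ implies $O(A)=\{o_T\}$. So if the network is solvable, $o_S$ can be turned into $o_T$.

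For the converse, call a set $\Gamma$ of incident pairs $(v,e)$ *good* if no edge occurs twice and every clause of every $v$ contains an edge $e$ with $(v,e)\in\Gamma$. A valid orientation $o$ yields a good set $\Gamma(o)$, which pairs each edge with its head. A good set $\Gamma$ yields a state as follows.

- The wire $\omega$ is active, $\sigma$ is active iff $\Gamma\supseteq\Gamma(o_S)$, and $\theta$ is active iff $\Gamma\supseteq\Gamma(o_T)$.
- The tokens and merged wires belonging to $(v,e)$ are active iff $(v,e)\in\Gamma$.
- A wire between two successive choices is active iff one of its two tokens is.
- Every copy has the value of its original.

This state grows with $\Gamma$. If valid orientations $o,o'$ differ in one edge, then $\Gamma(o)\cap\Gamma(o')$ is good, since at each vertex it agrees with $\Gamma(o)$ or with $\Gamma(o')$. A sequence of reversals therefore gives a sequence of adjacent states. In any case, $\Gamma(o_S)$ and $\Gamma(o_T)$ give states containing $\sigma$ and $\theta$, respectively.

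It remains to eliminate the crossings. We replace each of them by the following steps:

$$
\begin{aligned}
(a,b)&\to(a_1,c,b_1)&&\text{split $a$ and $b$, merge the inner copies},\\
&\to(a_1,p,q,r,b_1)&&\text{choices } c\Rightarrow p\vee w,\ \ w\Rightarrow q\vee r,\\
&\to(a_1,p_1,p_2,q,r_2,r_1,b_1)&&\text{split $p$ and $r$},\\
&\to(p_2,q,r_2)&&\text{conflicts $(a_1,p_1)$, $(r_1,b_1)$, discard the survivors},\\
&\to(b',a')&&\text{split $q$, merge its copies with $p_2$ and with $r_2$}.
\end{aligned}
$$

If $a$ is active, then $c$ is active and $p$ is not. Hence $q$ or $r$ is active, and so is $a'$. Symmetrically $b\Rightarrow b'$. Every state of the new network thus restricts to a state of the old one.

Conversely, extend an old state by setting

$$c=a'\vee b',\qquad w=a',\qquad p=b'\wedge\neg a',\qquad q=a'\wedge b',\qquad r=a'\wedge\neg b',$$

with copies following their originals. This is a state.

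Suppose two old states differ in one wire. The union of their extensions satisfies all implications, since these are preserved by unions. It satisfies the old conflicts, since the old states are nested. To violate the conflict $(a_1,p_1)$, one state would have to contain $a$, and hence $a'$, while the other misses $a'$, and hence $a$. They would then differ in two wires. The conflict $(r_1,b_1)$ is symmetric. The union is therefore a state, adjacent to both extensions.

Solvability is thus preserved, and the width grows by $O(1)$. ∎

## IV. From NCL to well-separated robots

Fix a network as in Lemma 5 and an integer $K\ge H+2$, and put $\varepsilon=1/(2K)$. We first build a polygon, the *chamber*, whose maximum packings represent the states. We then give it a door, combine many copies into a garage, and attach a hall in which the robots wait.

### A. Relay, choice, and conflict gadgets

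For a finite set $P\subset\mathbb Z^2$ of *cells*, let

$$U(P)=\bigcup_{(i,j)\in P}\ [i,\,i+\tfrac32]\times[j,\,j+1+\varepsilon].$$

The next lemma is a variant of the reference-center argument of [1], [2].

**Lemma 6.** *At most $|P|$ robots fit in $U(P)$. If there are exactly $|P|$, they can be indexed by the cells so that robot $(i,j)$ is at*

$$(i+\varepsilon x_{i,j},\ j+\varepsilon y_{i,j}),\qquad 0\le x_{i,j}\le K,\quad 0\le y_{i,j}\le1 .$$

*The indexing does not change during a motion within $U(P)$. Robots at such positions are collision-free iff the following hold whenever both cells involved are in $P$:*

$$
\begin{aligned}
&(1)\quad x_{i,j}\le x_{i+1,j},\\
&(2)\quad y_{i,j}\le y_{i,j+1},\\
&(3)\quad x_{i,j}\le x_{i+1,j+1}\ \text{ or }\ y_{i,j}\le y_{i+1,j+1},\\
&(4)\quad x_{i,j}\ge x_{i-1,j+1}\ \text{ or }\ y_{i,j}\le y_{i-1,j+1}.
\end{aligned}
$$

*Proof.* For $v\in(\frac12,1)\times(\varepsilon,1)$, the lattice $v+\mathbb Z^2$ meets $U(P)$ exactly in $v+P$. For generic $v$, a robot at $(X,Y)$ has the point $v+(\lceil X-v_1\rceil,\lceil Y-v_2\rceil)$ in its interior. This maps the robots injectively to $P$.

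With $|P|$ robots the map is a bijection, so the sum of $\lceil X-v_1\rceil$ over all robots is independent of $v_1$. Every term is nonincreasing in $v_1$, so every term is a constant $i$. Letting $v_1$ tend to $\frac12$ and to $1$ gives $i\le X\le i+\frac12$. In the same way $j\le Y\le j+\varepsilon$.

These boxes of positions are closed and disjoint, so a robot cannot pass from one to another. Only robots of horizontally, vertically or diagonally neighboring cells can collide, and (1)–(4) say that they do not. ∎

Our set $P$ consists of *rows* $j=0,1,2,\dots$, where row $j$ has the cells $(i,j)$ with $\ell_j\le i\le r_j$. Each row carries a wire and has an integer *level* $\alpha_j$. The intention is that its robots have $x=\alpha_j$ when the wire is inactive, and $x=\alpha_j+1$ when it is active.

The chamber is obtained by cutting rectangular *notches* out of $U(P)$ and taking the closure. There are three kinds of notch. The last column of the table gives the exact condition under which robot $(i,j)$ avoids the notch.

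| Notch at cell $(i,j)$ | Rectangle | Condition |
|---|---|---|
| *step* ($i=r_j$) | $[i+1+\varepsilon\alpha_j,\ i+\frac32]\times[j,\ j+\varepsilon]$ | $x>\alpha_j\Rightarrow y=1$ |
| *lintel* ($i=\ell_j$) | $[i,\ i+\varepsilon(\alpha_j+1)]\times[j+1,\ j+1+\varepsilon]$ | $y>0\Rightarrow x\ge\alpha_j+1$ |
| *tooth* | $[i+1+\varepsilon\alpha_j,\ i+\frac32]\times[j+1,\ j+1+\varepsilon]$ | $x\le\alpha_j$ or $y=0$ |

Rows $0,1,2$ carry $\theta,\sigma,\omega$ and have $(\ell_j,\alpha_j)=(0,0),\,(0,1),\,(1,-1)$, respectively. Of these three, only row $1$ has a lintel.

We now sweep to the right and place gadgets in the columns $D,2D,3D,\dots$, where $D=2H+6$. When we reach such a column $i$, the rows that have been opened and not yet ended are $a,\dots,b$. From bottom to top they carry a cyclic shift of the current list of wires. Put $h=b-a+1$. We call these rows *sorted* if their levels are $0,1,\dots,h-1$ in this order. The gadgets are as follows.

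- **Rotation.** End row $a$ in column $i$ with a step. Open row $b+1$ in column $i$ with a lintel. The new row carries the same wire, and may be given any level in $\{0,\dots,H-1\}$.
- **Relay.** The rows are sorted, and the lowest one or two carry the inputs. End these in column $i$, each with a step. For each output open a row in column $i$ with a lintel. The first new row has level $h$, and the second has level $h+1$.
- **Choice.** The rows are sorted, and row $a$ carries $u$. End it in column $i$ with a step. Open row $b+1$ for $v_0$ in column $i$, with a lintel and level $h$. Open row $b+2$ for $v_1$ in column $i+1$, with level $h$ and no lintel. Open row $b+3$ for $v_2$ in column $i+1$, with a lintel and level $h+1$. See Figure 1.
- **Conflict.** The rows are sorted and row $a$ carries $u'$, so that row $b$ carries $u$. End row $a$ in column $i$ with a step, and cut a tooth at $(i,b)$.

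```
column     i-1   i   i+1  i+2      level
row b+3               L    o        h+1
row b+2               o    o        h
row b+1          L    o    o        h
row b       o    o    o    o        h-1
  ...
row a+1     o    o    o    o        1
row a       o    S                  0
```
*Figure 1. The cells of a choice gadget. S marks a cell with a step, and L a cell with a lintel.*

Before each gate we use fewer than $h$ rotations to bring the required wire to the bottom, and $h$ more to sort the levels. All remaining rows end, without steps, $D$ columns after the last gadget. Let $N=|P|$, which is linear in the number of gates.

The construction has the following properties.

- **(P1)** Both $\ell_j$ and $r_j$ are nondecreasing, and at most two rows start in any column. Moreover $\ell_{j+1}\le r_j-2$, because $h\ge3$ and so no gadget ends the top row.
- **(P2)** If row $j$ has a step and $r_{j-1}=r_j$, then $\alpha_j=\alpha_{j-1}+1$.
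- **(P3)** If row $j$ has a lintel and $\ell_{j+1}=\ell_j$, then row $j+1$ has a lintel too, and $\alpha_{j+1}=\alpha_j+1$.
- **(P4)** If there is a tooth at $(i,j)$, then row $j+1$ has no cell left of column $i+D$.

By (P1), $U(P)$ is the region between two staircases. The notches are pairwise disjoint, and each meets the boundary of $U(P)$ in a single arc. Hence the chamber is a simple polygon. By a *full packing* we mean a collision-free placement of $N$ robots in the chamber.

**Lemma 7.** *In a full packing, call row $j$ pushed if $x_{\ell_j,j}>\alpha_j$, and call a wire active if the first row that carries it is pushed. The active wires form a state. This state contains $\theta$ if $x_{0,0}>0$, and it contains $\sigma$ if $y_{0,0}>0$.*

*Proof.* Row $2$ is pushed because its level is $-1$. The claim about $\theta$ holds by definition. If $y_{0,0}>0$, then $y_{0,1}>0$ by (2), and the lintel pushes row $1$.

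By (1), all robots of a pushed row $j$ have $x>\alpha_j$. Suppose that a gadget in column $i$ ends a pushed row $j$. The step gives $y_{i,j}=1$, and by (2) all higher robots of column $i$ have $y=1$ as well.

In a rotation or a relay, the lintels now push all new rows. In particular, every row that carries an active wire is pushed. In a conflict, the tooth shows that row $b$ is not pushed.

In a choice we have $y_{i,b+1}=1$, so $x_{i,b+1}\ge h+1$ and row $b+1$ is pushed. By (3), either $x_{i+1,b+2}\ge h+1$ or $y_{i+1,b+2}=1$. In the first case row $b+2$ is pushed. In the second case (2) gives $y_{i+1,b+3}=1$, and the lintel pushes row $b+3$. ∎

**Lemma 8.** *With every state $A$ one can associate a full packing $M(A)$, so that the packings of adjacent states are joined by a motion within the chamber. In $M(A)$ we have $x_{0,1}\ge1$. If $\theta\in A$ then $x_{0,0}=1$, and if $\sigma\in A$ then $y_{0,0}=y_{0,1}=1$.*

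*Proof.* We first define *lifts*, which are sets of robots that rise together. For a gadget in column $i$, let $b'$ be the top row after the gadget, and consider the cone

$$\{(i',j)\in P:\ a\le j\le b',\ |i'-i|\le j-a\}.$$

The lift $\Lambda$ of a rotation or a relay is the whole cone. The lift $\Lambda$ of a choice or a conflict is the half with $i'\le i$. A choice has a second lift $\Lambda'=\{(i+1,b+2),(i+1,b+3)\}$. Finally, $\Lambda_0$ is the whole cone with $i=a=0$ and $b'=2$.

A cone extends at most $H+1$ columns to either side. Hence the lifts are disjoint, and no cell of a cone has a neighbor in row $b'+1$.

Give each row and each lift a parameter $z\in[0,1]$, with $z_2=1$. Place the robots of row $j$ at $x=\alpha_j+z_j$. Give the robots of a lift $\Lambda$ the value $y=z_\Lambda$, and all other robots $y=0$. We claim that this is a full packing whenever the following rules hold.

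- **(a)** If a gadget with lift $\Lambda$ ends row $j$, then $z_j>0\Rightarrow z_\Lambda=1$.
- **(b)** If row $j$ has a lintel and its first cell lies in a lift with positive parameter, then $z_j=1$.
- **(c)** In a choice, $z_\Lambda>0$ implies $z_{b+2}=1$ or $z_{\Lambda'}=1$.
- **(d)** In a conflict, $z_\Lambda=0$ or $z_b=0$.

Condition (1) is immediate. Within $P$, every lift is closed under the moves $(0,1)$ and $(-1,1)$, which gives (2) and (4).

Condition (3) needs attention only when $(i',j)$ is in a lift and $(i'+1,j+1)$ is a cell outside that lift. This happens only in the rightmost column of a half cone and at the lower cell of $\Lambda'$. In all these cases but one we have $\alpha_{j+1}=\alpha_j+1$, so the first alternative of (3) holds. The exception is the pair $(i,b+1),(i+1,b+2)$ of a choice, for which (3) follows from (c).

Each notch can meet only the robots of four cells.

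- For a step at $(i,j)$, these are the cells in columns $i,i+1$ and rows $j-1,j$. Those in column $i+1$ do not exist. Robot $(i,j)$ avoids the step by (a), and robot $(i,j-1)$, if present, by (P2).
- For a lintel, they are the cells in columns $i-1,i$ and rows $j,j+1$. Those in column $i-1$ do not exist. Robot $(i,j)$ avoids the lintel by (b), and robot $(i,j+1)$, if present, by (P3).
- For a tooth, they are the cells in columns $i,i+1$ and rows $j,j+1$. Those in row $j+1$ do not exist by (P4). Robot $(i,j)$ avoids the tooth by (d), and robot $(i+1,j)$ is in no lift.

This proves the claim.

To define $M(A)$, let $z_j=1$ if row $j$ carries a wire of $A$, and $z_j=0$ otherwise. For each gadget let $z_\Lambda$ be the largest parameter of a row that it ends. Put $z_{\Lambda'}=z_{b+3}$ in each choice, and $z_{\Lambda_0}=z_1$. Rules (a)–(d) follow from the constraints of the network, and the stated coordinates can be read off.

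If $A\subseteq B$, no parameter is smaller in $M(B)$ than in $M(A)$. Raise those that differ continuously, one at a time. Treat the gadgets from right to left, and in each gadget take first the rows it opens, then $\Lambda'$, then $\Lambda$. Finish with rows $0$ and $1$, and then $\Lambda_0$.

When a parameter starts to rise, the parameters in the conclusions of its rules (a)–(c) already have their final values, so these rules are maintained. Rule (d) holds throughout because it holds at the end. ∎

### B. Filling a garage

**Lemma 9.** *From every free position in the chamber, a single robot can reach $(0,0)$ by moving only left and down.*

*Proof.* Let $B_j=[\ell_j,r_j+\frac32]\times[j,j+1+\varepsilon]$. At heights in $(j+\varepsilon,j+1)$, the set $U(P)$ coincides with $B_j$. So a free position with $j\le Y<j+1$ has $\ell_j\le X\le r_j+\frac12$.

When $Y=j$, the only notches that matter are the step of row $j$ and the lintel of row $j-1$. The free positions at this height therefore form a segment $[e_j,f_j]\times\{j\}$. Here $e_j=\ell_j+\varepsilon\alpha_j$ if row $j-1$ has a lintel and starts in the same column as row $j$, and $e_j=\ell_j$ otherwise. Likewise $f_j=r_j+\varepsilon\alpha_j$ if row $j$ has a step, and $f_j=r_j+\frac12$ otherwise.

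By (P1), $e_{j-1}\le e_j\le f_{j-1}$. The robot can thus slide left to $(e_j,j)$, descend to the next segment, and continue in this way to $(0,0)$.

Now let $j<Y<j+1$. We have $X\ge e_j$, because if $e_j>\ell_j$ then row $j$ has a lintel by (P3). If $X\le f_j$, the robot descends to the segment.

Otherwise row $j$ has a step, and the robot first slides left to $X=f_j$. The newly covered points lie in $[r_j-\varepsilon,r_j+\frac12]\times(j,j+2)$, which is contained in $B_j\cup B_{j+1}$ by (P1). The only notches with such abscissae are lintels of rows opened in column $r_j$, and these lie at height at least $j+3$. ∎

The *room* $\mathcal R$ is the union of the chamber and the *porch* $[-1+\varepsilon,0]\times[\varepsilon,1+\varepsilon]$. Its door is the left side of the porch. The porch is $\varepsilon$ too short to hold a robot, and its floor is $\varepsilon$ above that of the chamber.

**Lemma 10.**

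1. *The largest number of robots that fit in $\mathcal R$ is $N+1$.*
2. *If the network is solvable, then $\mathcal R$ admits $N+1$ robots in turn.*
3. *Let $\mathcal R$ be joined to the rest of a workspace along its door only. If some motion starts with $\mathcal R$ empty and brings $N+1$ robots inside it, then the network is solvable.*

*Proof.* (1) A robot that is inside $\mathcal R$ but not inside the chamber has $Y=\varepsilon$ and $-1+\varepsilon\le X<0$. There is at most one such robot, so Lemma 6 gives the upper bound. If $B$ is a state containing $\theta$, then all robots of $M(B)$ have $X\ge\varepsilon$, and one more robot fits at $(-1+\varepsilon,\varepsilon)$.

(2) Let the sequence of states lead from $A\ni\sigma$ to $B\ni\theta$. We show how to evacuate $M(A)$ one robot at a time, by an ordering argument of the kind used for translating rectangles [7].

Take a remaining robot whose position $(X,Y)$ minimizes $X+Y$, and move it along the path of Lemma 9. A robot at $(X',Y')$ that obstructs this path satisfies $X'<X+1$ and $Y'<Y+1$. The two robots did not collide initially, so $X'\le X-1$ or $Y'\le Y-1$. Then $X'+Y'<X+Y$, a contradiction.

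From $(0,0)$ the robot rises to $(0,\varepsilon)$ and slides out of the door. Robot $(0,0)$ is the first to leave, robot $(0,1)$ stands at height $1+\varepsilon$, and all others have $X\ge1$. Hence this last part of the route is always clear.

Played backwards, the evacuation admits $N$ robots and builds $M(A)$. Lemma 8 takes them to $M(B)$, and one more robot slides into the porch.

(3) Reverse the motion, so that it starts with $N+1$ robots inside $\mathcal R$. By the proof of (1), $N$ of them form a full packing, and the other has $Y=\varepsilon$ and $-1+\varepsilon\le X<0$. This forces $x_{0,0}\ge1$, so $\theta$ is active.

Let $[0,\tau^*]$ be the maximal initial time interval during which these $N$ robots remain inside the chamber. At times arbitrarily soon after $\tau^*$, one of them protrudes into the porch, and so has $X<0$ and $Y=\varepsilon$. At time $\tau^*$ this robot is therefore at $(0,\varepsilon)$. Thus $y_{0,0}=1$, and $\sigma$ is active.

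For $\tau\in[0,\tau^*]$, let $A(\tau)$ be the state given by Lemma 7. Activity is defined by strict inequalities, so $A(\tau')\supseteq A(\tau)$ for all $\tau'$ near $\tau$. The connected component of $A(\tau)$ in the adjacency graph of states is thus locally constant, and hence constant. It contains both $A(\tau^*)\ni\sigma$ and $A(0)\ni\theta$. ∎

We now widen the gap between the two cases. Reflect $\mathcal R$ in the line $X=Y$, so that its door faces down. Place $k$ disjoint copies within the strip $1\le X\le L$, with their doors on the ceiling of the corridor $[0,L]\times[0,1]$ and their vertices on the $\varepsilon$-grid. Here $L=O(kN)$ is an integer. The union of the corridor and the rooms is a garage $\mathcal G$ with door $\{0\}\times[0,1]$. Put

$$C=L+k(N+1).$$

**Lemma 11.** *The garage $\mathcal G$ has connected free space and packing number $C$. If the network is solvable, $\mathcal G$ admits $C$ robots in turn. Otherwise, no motion that starts with $\mathcal G$ empty brings more than $C-k$ robots inside it, whatever the shape of the workspace to the left of the door.*

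*Proof.* A robot that is inside $\mathcal G$ but inside no room has $0\le Y<1$ and $0\le X\le L-1$. Any two such robots differ by at least $1$ in $X$, so there are at most $L$ of them. The counts now follow from Lemma 10. In the solvable case we fill the rooms one by one, and then the corridor.

A single robot in a chamber can reach the porch by Lemma 9. A robot in a porch or a doorway can descend to the corridor. So the free space is connected. ∎

Given a constant $0<\gamma<1$, we choose $k$ so that

$$k>(C+1)^{1-\gamma}.$$

Since $C=O(kN)$, some $k=O(N^{1/\gamma})$ will do, and the construction takes polynomial time. Lemmas 5 and 11 give our first theorem.

**Theorem 12.** *Fix $0<\gamma<1$. Given a rectilinear garage and its packing number $C$, it is PSPACE-hard to distinguish whether its capacity equals $C$ or is less than $C-C^{1-\gamma}$. This holds even if the coordinates are polynomially bounded multiples of a fixed constant.*

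### C. Motion planning with one label

**Theorem 13.** *Fix $\rho\ge1$, $1\le\lambda<2$ and $0<\gamma<1$. Consider $(\rho,\lambda)$-sparse instances $S,T$ with $m$ unit-square robots, in a simple rectilinear polygon with connected free space. Given such an instance and positions $s^*\in S$ and $t\in T$, it is PSPACE-hard to distinguish between the following cases:*

- *(a) Every bijection $S\to T$ is realized by some motion.*
- *(b) No robot except the one starting at $s^*$ can reach $t$, even after any set of at most $m^{1-\gamma}$ of the other robots is deleted.*

*In particular, the multi-to-single-restricted problem and the labeled problem are PSPACE-hard for $(\rho,\lambda)$-sparse instances in such polygons.*

*Proof.* We may assume that $\rho\ge2$ is an integer. Choose $K$ so large that $2-2\varepsilon\ge\lambda$, and put $\eta=\frac12-\varepsilon$ and $m=C+1$. The workspace is the union of $\mathcal G$ and three rectangles:

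- the *neck* $[-3,0]\times[0,1]$,
- the *bay* $[-1,0]\times[1,2]$,
- the *hall* $[-3-2\rho m-\eta,\,-3]\times[-\eta,\,1+\eta]$.

This is a simple polygon. Its free positions with $X<0$ form the set

$$\big([-3-2\rho m-\eta,\,-4]\times[-\eta,\eta]\big)\ \cup\ \big([-4,0)\times\{0\}\big)\ \cup\ \big(\{-1\}\times[0,1]\big).$$

By Lemma 11, the free space is connected.

Let $p_n=(-3-\rho n,\,0)$ for $1\le n\le 2m$. The start positions are the $p_n$ with odd $n$, and the targets are those with even $n$. Put $s^*=p_{2m-1}$ and $t=p_{2m}$. Since $1+2\eta\ge\lambda$, the instance is $(\rho,\lambda)$-sparse. Number the start positions, and the robots on them, $1,\dots,m$ by distance from the garage.

Suppose that the network is solvable, and let $1\le n<m$. Run the motion of Lemma 11 until robots $1,\dots,n$ are inside $\mathcal G$, and park robot $n+1$ in the bay. Run the motion backwards, and as robots $n,\dots,1$ emerge, send them to start positions $n+1,\dots,2$. Then send the robot in the bay to start position $1$.

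This realizes the cycle $(1\ 2\ \cdots\ n+1)$ on $S$, and these cycles generate the symmetric group. A final translation of all robots by $\rho$ to the left gives (a).

Suppose now that the network is not solvable. Delete $d\le m^{1-\gamma}<k$ robots, not including robot $m$. Define the *depth* of a free position to be $Y-1$ if it lies on the segment $\{-1\}\times[0,1]$, and $X$ otherwise. Depth is continuous on $\mathcal F$, and it has two further properties.

- Two robots of equal negative depth collide. Either they have the same $X$ and their heights differ by at most $2\eta<1$, or they are at $(-1,u)$ and $(-1+u,0)$ with $0\le u<1$.
- A robot of nonnegative depth is either at $(-1,1)$ or inside $\mathcal G$.

Initially robot $m$ has strictly smaller depth than every other robot. Suppose that this fails during some motion, and consider the first moment at which it does. Two robots then share the minimum depth, which must therefore be nonnegative. So all robots except possibly one are inside $\mathcal G$. Their number is at least $m-d-1=C-d>C-k$, contrary to Lemma 11.

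Hence robot $m$ always has strictly the smallest depth. If another robot stood at $t$, robot $m$ would be further left, and so within distance $\eta<1$ of $t$. The two would collide. This proves (b).

For the last statement, ask whether the robot at $p_1$ can reach $t$, or prescribe any bijection that sends $p_1$ to $t$. ∎

### D. The two easy cases

We finish by showing that Theorem 13 needs both the label and the inequality $\lambda<2$. Part (1) below follows the approach of Adler et al. [3] for discs, and part (2) follows that of Solomon and Halperin [12].

**Proposition 14.** *Consider a $(2,\lambda)$-sparse instance in a simple polygon with connected free space.*

1. *For every $\lambda\ge1$, the multi-to-multi and multi-to-single problems have a solution.*
2. *For $\lambda\ge2$, so do the labeled and multi-to-single-restricted problems.*

*Proof.* In this proof we locate robots by their centers.

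(1) We claim that free positions $s,p$ at distance less than $1$ are joined by a free path within their bounding box $Z$. This is clear if they share a coordinate. By symmetry, we may otherwise assume that $s=(0,0)$ and $p=(a,b)$ with $0<a,b<1$.

A position in $Z$ is not free iff the interior of its robot contains a point $u\notin\mathcal W$. Such a point lies outside the robots at $s$ and $p$. So either $u_1<a-\frac12$ and $u_2>\frac12$, or $u_1>\frac12$ and $u_2<b-\frac12$. A point of the first kind lies strictly above the line $sp$ and also blocks the position $(0,b)$. A point of the second kind lies strictly below that line and also blocks $(a,0)$. Let $Z^+$ and $Z^-$ be the relatively open subsets of $Z$ blocked by points of the two kinds.

Suppose that some $q$ lies in both sets, with witnesses $u$ and $v$. We may take $q$ off the line $sp$. The polygonal line $u,(0,b),q,(a,0),v$ avoids $\mathcal F$ and crosses the segment $sp$ exactly once. Close it up through the exterior of $\mathcal W$, which is connected and disjoint from that segment. The resulting curve separates $s$ from $p$, although $\mathcal F$ is connected. Hence $Z^+\cap Z^-=\emptyset$.

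Traverse a section $X+Y=\text{const}$ of $Z$ from upper left to lower right. Then $Z^+$ is an open initial part that misses the last point, and $Z^-$ is an open final part that misses the first point. So the free part of every section is a nonempty closed segment. The compact polygonal set $Z\cap\mathcal F$ is therefore connected, which proves the claim.

Call the start and target positions *sites*. The open balls of radius $1$ around the sites are disjoint. Join two sites by an edge if some free path between them avoids all other balls. By the claim, any two balls visited consecutively by a polygonal path in $\mathcal F$ yield an edge, so this graph is connected.

On a connected graph, unlabeled pebbles can be moved to any vertex set of the same size: repeatedly shift the pebbles along a path from an occupied non-target to an empty target. This solves both unlabeled problems.

(2) By (1), it suffices to exchange the robots at two occupied sites $s,s'$. The closed balls of radius $\frac12$ around the sites are free and disjoint. So the robot at $s$ can travel to a point at distance $\frac12$ from $s'$, while staying at distance at least $\frac12$ from every other occupied site.

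Whenever the traveler is at offset $u$ from such a site, let the occupant stand at offset

$$-\max(0,\,1-\|u\|)\,\frac{u}{\|u\|}.$$

Each occupant then stays in its own $2\times2$ square and keeps distance at least $1$ from the traveler.

At the end of the path the two robots have offsets $u$ and $-u$ from $s'$, with $\|u\|=\frac12$. They trade places by circling $s'$ at opposite offsets of norm $\frac12$. The second robot then retraces the path to $s$. ∎

## V. Concluding remarks

We have shown that for unit squares in a simple polygon with connected free space, no separation between the start and target positions makes planning with even one labeled robot tractable, unless P = PSPACE. Once the separation is at least $2$, what matters is the free room around these positions, and the threshold is twice the side of a robot.

Our argument relies on the rigidity of maximum packings of squares, and we have not extended it to unit discs. We also do not know whether the capacity of a garage has a polynomial-time approximation scheme, a possibility that Theorem 12 leaves open.
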